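# Between Median Shortfall and Conditional Tail Expectation: what the tail $L^p$-medians at one level determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail $L^p$-medians of Gardes, Girard & Stupfler join the Median Shortfall ($p=1$) to the Conditional Tail Expectation ($p=2$). We fix the level, let $p$ vary, and ask whether the resulting curve determines the tail. Assume a moment condition and a smooth tail density with negative derivative. If this density is analytic from the Value-at-Risk to just beyond the Median Shortfall, the curve identifies the tail among all continuous distributions with the same moment and analyticity properties. Among smooth distributions it never does: on a compact range of exponents, exactly the same curve arises with every tail index compatible with the moment condition. A distribution with locally finite support is identified among such distributions unless it is symmetric. Hence, for $k\ge3$ and almost every choice of exponents, $k+1$ empirical tail $L^p$-medians almost surely determine the top $k$ observations. Yet in the Pareto model, smooth scale-invariant tail index estimators based on any fixed number of asymptotically Gaussian tail $L^p$-medians have an asymptotic variance bounded away from that of the Hill estimator.

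**Keywords:** analytic continuation, asymptotic efficiency, conditional tail expectation, heavy-tailed distribution, identifiability, median shortfall, tail $L^p$-median.

## 1 Introduction

Insurers and banks usually report extreme risk at a level $\alpha$ set in advance by regulation. Three common summaries of a loss $X$ at that level are the Value-at-Risk $q(\alpha)$, the Median Shortfall $\mathrm{MS}(\alpha)$ and the Conditional Tail Expectation $\mathrm{CTE}(\alpha)$. Gardes *et al.* (2020) embedded the last two in the family of tail $L^p$-medians

$$m_p(\alpha)=\arg\min_{m\in\mathbb R}\mathbb E\big(|X-m|^p-|X|^p\mid X>q(\alpha)\big).$$

For $p>1$ these respond to the size of large losses, which the Median Shortfall ignores. Their analysis of fire insurance data displays the estimated $m_p(\alpha)$ as a function of $p\in[1,2]$, at a single level. We call this function the *profile*, and we ask whether it determines the distribution of $X$ beyond $q(\alpha)$.

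Several neighbouring questions have known answers. When the level varies, the CTE determines the quantile function by differentiation, and expectiles also determine the distribution (Newey & Powell, 1987). A few values of the Value-at-Risk and CTE do not (Guégan & Tarrant, 2012). When the exponent varies, fractional moments determine a positive random variable (Lin, 1992; see Okamura & Otobe, 2024, for extensions). The conditional tail moments of El Methni *et al.* (2014) at one level therefore determine the tail of a positive loss.

The argument for moments rests on the Mellin transform, and it does not carry over to the profile. A tail $L^p$-median records only the point at which two one-sided moments balance, and this point moves with $p$. The closest work on this dependence is that of Kovchegov (2022) and Kovchegov *et al.* (2022), who give conditions under which $L^p$-medians increase with $p$ and read this as a form of skewness. To our knowledge the inverse problem has not been studied, for tail or for ordinary $L^p$-medians.

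We find that, for decreasing densities, the answer depends on regularity in the *least* extreme part of the tail. If the competing distributions are analytic from $q(\alpha)$ to just beyond $\mathrm{MS}(\alpha)$, an arbitrarily short initial arc of the profile determines the whole tail. The reason is that the profile continues to negative exponents and reaches the Value-at-Risk at $p=-1$, where it has a transcendental singularity. If the distributions are only infinitely differentiable, the profile on $[1,2]$ says nothing about the far tail. Any smooth monotone far tail with a moment of order greater than 1 can be attached without changing a single one of its values.

Samples fall on the rigid side. The empirical profile determines the top $k$ observations unless they are symmetric, and $k+1$ generic exponents almost surely suffice. This does not translate into asymptotic efficiency. In the Pareto model, no fixed collection of exponents in the Gaussian range, however large, brings a smooth scale-invariant tail index estimator arbitrarily close to the variance of the Hill (1975) estimator.

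Section 2 defines the profile and continues it to negative exponents. Section 3 treats identification at the population level, and Section 4 deals with the empirical profile. Auxiliary results and all proofs are collected in the Supplementary Material at the end of the article.

## 2 The profile and its first properties

Let $X$ have a continuous distribution function $F$ and quantile function $q$. Fix $\alpha\in(0,1)$ and a largest exponent $\bar p>1$, the main case being $\bar p=2$. We use the following moment condition.

$\mathcal M$: There is $s>\bar p-1$ such that $\mathbb E(X_+^s)<\infty$.

If $X$ is heavy-tailed with tail index $\gamma$, meaning that $1-F$ is regularly varying with index $-1/\gamma$, then $\mathcal M$ amounts to $\gamma<1/(\bar p-1)$.

For a probability measure $\mu$ with a finite moment of order $p-1$, put

$$\psi_p(x)=\operatorname{sign}(x)|x|^{p-1},\qquad \Phi_\mu(p,m)=\int\psi_p(x-m)\,\mu(dx).$$

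For $p>1$, the $L^p$-median $M_p(\mu)$ is the unique zero of the continuous, strictly decreasing function $\Phi_\mu(p,\cdot)$. We let $M_1(\mu)$ be the smallest median of $\mu$. If $\mu$ is the *tail distribution*, that is, the law of $X$ given $X>q(\alpha)$, then $m_p(\alpha)=M_p(\mu)$ (Gardes *et al.*, 2020, Proposition 1).

**Definition 1.** The *profile* of $X$ at level $\alpha$ is the function $p\in[1,\bar p]\mapsto m_p(\alpha)$.

Symmetric tail distributions have constant profiles, so identification requires some assumption on shape. Ours is satisfied by the Pareto, Burr, Fréchet and Student distributions when $\alpha$ is large enough.

$\mathcal D(\alpha)$: On $[q(\alpha),\infty)$, $X$ has a $C^\infty$ density $f$ with $f'<0$.

Let $\varphi$ be the density of the tail distribution $\mu$, equal to 0 to the left of $q(\alpha)$. For $m>q(\alpha)$,

$$\Phi_\mu(p,m)=\int_0^\infty t^{p-1}[\varphi(m+t)-\varphi(m-t)]\,dt.\tag{1}$$

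The bracket is $O(t)$ at the origin, so (1) defines $\Phi_\mu(p,m)$ for all $p\in(-1,s+1)$.

**Proposition 1.** *Assume $\mathcal M$ and $\mathcal D(\alpha)$.*

*(i) For each $m\in(q(\alpha),m_{\bar p}(\alpha)]$, the equation $\Phi_\mu(p,m)=0$ has a unique root $p=P(m)$ in $(-1,\bar p]$. This root is simple and $P$ is $C^\infty$.*

*(ii) The profile is an increasing $C^\infty$ diffeomorphism from $[1,\bar p]$ onto $[\mathrm{MS}(\alpha),m_{\bar p}(\alpha)]$, with inverse $P$.*

*(iii) $P(m)\to-1$ as $m\downarrow q(\alpha)$.*

The monotonicity in (ii), and the sign-change argument behind it, are due to Kovchegov (2022), who also considers $0<p<1$. The part that matters for identification is (iii). When $\bar p\ge2$, it places the Value-at-Risk, the Median Shortfall and the CTE on one curve, at $p=-1$, $1$ and $2$.

## 3 Identification of a tail from its profile

### 3.1 Analytic case: one level is enough

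For $p_0\in[1,\bar p)$, consider the following condition.

$\mathcal A(\alpha,p_0)$: For some $c>m_{p_0}(\alpha)$, the distribution function agrees on $[q(\alpha),c)$ with a function that is real-analytic on an open neighbourhood of this interval.

It places no restriction on the distribution beyond $c$. For $p_0=1$ it concerns barely more than the lower half of the tail.

**Theorem 1.** *Let $X$ and $Y$ have continuous distribution functions $F$ and $G$, both satisfying $\mathcal M$ and $\mathcal A(\alpha,p_0)$, and let $X$ satisfy $\mathcal D(\alpha)$. Suppose that*

$$m^X_{p_n}(\alpha)=m^Y_{p_n}(\alpha)$$

*for a sequence of distinct exponents $p_n\in[1,\bar p]$ converging to $p_0$. Then $q^X(\alpha)=q^Y(\alpha)$, and $F=G$ on $[q^X(\alpha),\infty)$.*

The Value-at-Risk is recovered along with the tail, and the competitor $Y$ need not have a monotone density. The shape condition on $X$ cannot simply be dropped, as two concentric uniform tail distributions show.

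The proof follows the common profile down to the left endpoint of the tail. There, with $t=m-q(\alpha)$, the equation $\Phi_\mu=0$ takes the form $a(p,t)=t^p\,b(p,t)$ with $a$ and $b$ analytic. Such a curve satisfies no nontrivial analytic relation near $t=0$. An identity known along the curve therefore holds for all $(p,m)$, and at $p=1$ it identifies the distribution function on the interval of analyticity. The Mellin transform then identifies the rest.

### 3.2 Smooth case: the far tail is arbitrary

**Theorem 2.** *Let $X$ satisfy $\mathcal M$ and $\mathcal D(\alpha)$, and let $q(\alpha)<c<\mathrm{MS}(\alpha)$. Let $G$ be any distribution function that satisfies $\mathcal M$ and has a nonincreasing $C^\infty$ density on some right half-line. For every large enough $R$, there is a continuous distribution function $F_R$ such that:*

*(i) $F_R=F$ on $(-\infty,c]$ and $F_R=G$ on $[R+1,\infty)$.*

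*(ii) On $[q(\alpha),\infty)$, $F_R$ has a nonincreasing $C^\infty$ density. As $R\to\infty$, this density and each of its derivatives converge locally uniformly to $f$ and its derivatives.*

*(iii) $F_R$ and $F$ have the same $q(\alpha)$, and the same $m_p(\alpha)$ for every $p\in[1,\bar p]$.*

With $\bar p=2$, a Pareto loss with tail index $0.1$ thus shares its Value-at-Risk, Median Shortfall, CTE and every intermediate tail $L^p$-median with a loss of tail index $0.99$. It also shares them with a bounded loss.

Theorems 1 and 2 meet exactly at the Median Shortfall. Suppose that a continuous distribution satisfying $\mathcal M$ has the profile of a Pareto distribution, and agrees with that distribution up to a point $c$. If $c>\mathrm{MS}(\alpha)$, it is that Pareto distribution. If $c<\mathrm{MS}(\alpha)$, its tail index can be any number in $(0,1/(\bar p-1))$.

It is an old observation that a remote change in a distribution is hard to detect (Bahadur & Savage, 1956). The difficulty in Theorem 2 is to cancel its effect exactly on a continuum of functionals, which is impossible for conditional tail moments. We do so with a small correction supported near $[\mathrm{MS}(\alpha),m_{\bar p}(\alpha)]$. The correction solves an equation for a fractional Laplacian of variable order, with a coefficient that vanishes at the CTE.

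Compactness of the range of exponents is needed for this conclusion, since the full range on which $m_p(\alpha)$ exists already reveals the tail index.

## 4 Information in the empirical profile

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent copies of $X$. The direct estimator $\widehat m_p$ of Gardes *et al.* (2020), at level $1-k/n$, is the $L^p$-median of the empirical distribution of the top $k$ observations.

### 4.1 Finite-sample case: exact recovery

Call a probability measure on $\mathbb R$ *discrete* if its support has finitely many points in each bounded interval. This covers empirical distributions and all integer-valued distributions.

**Theorem 3.** *Let $\mu$ and $\nu$ be discrete probability measures with finite moments of order $s>0$. If $M_p(\mu)=M_p(\nu)$ for all $p$ in a nonempty open subinterval of $(1,s+1)$, then either $\mu=\nu$, or $\mu$ and $\nu$ are symmetric about the same point.*

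For samples, finitely many exponents suffice. By a *$k$-sample* we mean a vector $x_1\le\dots\le x_k$, identified with its empirical distribution. We say that a set of exponents *identifies* a $k$-sample if no other $k$-sample has the same $L^p$-medians at all these exponents.

**Corollary 1.** *Let $k\ge3$.*

*(i) There is an integer $N_k$ such that any $N_k$ distinct exponents in $(1,\infty)$ identify every asymmetric $k$-sample.*

*(ii) Lebesgue-almost every choice of $2k+1$ exponents in $(1,\infty)$ identifies every asymmetric $k$-sample.*

*(iii) Given a continuous $F$ and $n\ge k$, Lebesgue-almost every choice of $k+1$ exponents in $(1,\infty)$ almost surely identifies $(X_{n-k+1,n},\dots,X_{n,n})$.*

The dimension count behind (ii) follows an idea of Sontag (2002).

In the fire insurance study of Gardes *et al.* (2020), the direct estimate in their Figure 4 is a known multiple of $p\mapsto\widehat m_p$ with $k=64$, and it is not constant. Any arc of that curve therefore determines the 64 largest losses. This is a statement about exact values, and we make no claim about the numerical stability of the reconstruction.

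### 4.2 Asymptotic case: an efficiency gap

Suppose now that $\mathbb P(X>x)=x^{-1/\gamma}$ for $x\ge1$. Then $m_p(\alpha)/q(\alpha)$ does not depend on $\alpha$, and Gardes *et al.* (2020) denote it by $1/\kappa(p,\gamma)$. They prove that $\widehat m_p$ is asymptotically Gaussian when $p<1+1/(2\gamma)$.

By Corollary 1, the Hill estimator is almost surely a function of $k+1$ ratios $\widehat m_p/X_{n-k,n}$. One might therefore expect a large but fixed number of such ratios to get arbitrarily close to its asymptotic variance $\gamma^2$. This is false.

**Theorem 4.** *For each $\gamma>0$ there is $\delta(\gamma)>0$ with the following property. Let $J\ge1$ and $p_1,\dots,p_J\in[1,1+1/(2\gamma))$. Let $\theta$ be a $C^1$ function such that*

$$\theta\big(1/\kappa(p_1,\gamma'),\dots,1/\kappa(p_J,\gamma')\big)=\gamma'\quad\text{for all }\gamma'\text{ near }\gamma.\tag{2}$$

*Then, in the Pareto model with index $\gamma$, as $k\to\infty$ with $k<n$,*

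$$\sqrt k\left[\theta\left(\frac{\widehat m_{p_1}}{X_{n-k,n}},\dots,\frac{\widehat m_{p_J}}{X_{n-k,n}}\right)-\gamma\right]\xrightarrow{d}\mathcal N(0,v),\qquad v\ge(1+\delta(\gamma))\gamma^2 .$$

The constant $\delta(\gamma)$ does not depend on $J$, on the exponents or on $\theta$. The gap arises because the Pareto score is correlated with a perturbation that leaves the whole profile unchanged. Our proof gives no value for $\delta(\gamma)$, which may be small.

## Supplementary Material

We often use *Mellin uniqueness*: two finite measures on $(0,\infty)$ are equal if their moments of order $r$ are finite and equal for all $r$ in a nonempty open interval.

### A Auxiliary results

**Lemma 1.** *Let $a_1,b_1,a_2,b_2$ be holomorphic near a real point $(p_*,0)$. Let $(p_n,t_n)\to(p_*,0)$ be real points with $p_n\ne p_*$, $t_n>0$, $b_1(p_n,t_n)\ne0$ and*

$$a_i(p_n,t_n)=t_n^{p_n}\,b_i(p_n,t_n),\qquad i=1,2.$$

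*Then $a_1b_2\equiv a_2b_1$ near $(p_*,0)$.*

*Proof.* The function $a_1b_2-a_2b_1$ vanishes at each $(p_n,t_n)$. Suppose that it is not identically zero. By the Weierstrass preparation and Puiseux theorems, its zeros near $(p_*,0)$ with $t\neq0$ lie on finitely many branches

$$\tau\mapsto(p_*+\omega(\tau),\tau^N),$$

where $N\ge1$ is an integer, $\omega$ is holomorphic and $\omega(0)=0$. After passing to a subsequence and rotating $\tau$, all the points lie on one branch, at parameters $\tau_n=t_n^{1/N}>0$. We have $\omega(\tau_n)\ne0$ because $p_n\ne p_*$.

On this branch, $a_1/b_1$ is a meromorphic function $r(\tau)$, and

$$r(\tau_n)=\tau_n^{Np_*}\exp\big(N\omega(\tau_n)\log\tau_n\big).$$

The argument of the exponential tends to 0. Hence $Np_*$ is the order of $r$ at 0, and $r(\tau)=\tau^{Np_*}e^{\rho(\tau)}$ with $\rho$ holomorphic and $\rho(0)=0$. For large $n$ this gives $N\log\tau_n=\rho(\tau_n)/\omega(\tau_n)$. That is impossible, since near 0 a meromorphic function is either bounded or of the order of a negative integer power. ∎

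**Lemma 2.** *Let $\mu$ be a probability measure on $[q,\infty)$ with a finite moment of order $\bar p-1$. Suppose that on $[q,c)$ it has a density $\varphi$ which extends analytically to a neighbourhood of $[q,c)$. For $0<p<\bar p$ and $q<m<c$, put*

$$A_\mu(p,m)=\frac1{\Gamma(p)}\int_{(m,\infty)}(x-m)^{p-1}\mu(dx),\qquad B_\mu(p,m)=\frac{(m-q)^{-p}}{\Gamma(p)}\int_q^m(m-x)^{p-1}\varphi(x)\,dx.$$

*Then $A_\mu$ and $B_\mu$ extend analytically to a neighbourhood of $(-\infty,\bar p)\times[q,c)$. In particular,*

$$\Psi_\mu(p,m)=A_\mu(p,m)-(m-q)^pB_\mu(p,m)$$

*is an analytic extension of $\Phi_\mu(p,m)/\Gamma(p)$ to $(-\infty,\bar p)\times(q,c)$.*

*Proof.* Fix $m_0\in[q,c)$. For $g(u,m)$ holomorphic near $[0,1]\times\{m_0\}$, let

$$I_p[g]=\frac1{\Gamma(p)}\int_0^1u^{p-1}g(u,m)\,du .$$

Integration by parts gives $I_p[g]=g(1,m)/\Gamma(p+1)-I_{p+1}[\partial_ug]$. By iteration, $I_p[g]$ extends holomorphically to all complex $p$ and all $m$ near $m_0$. For $d\in(m_0,c)$ we have

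$$B_\mu=I_p[\varphi(m-u(m-q))],$$

$$A_\mu=(d-m)^pI_p[\varphi(m+u(d-m))]+\frac1{\Gamma(p)}\int_{[d,\infty)}(x-m)^{p-1}\mu(dx).$$

The last integral is holomorphic for $\operatorname{Re}p<\bar p$ and $m$ near $m_0$. ∎

In the next two lemmas, $\mathcal M$ and $\mathcal D(\alpha)$ hold, and we write $q=q(\alpha)$ and $m_p=m_p(\alpha)$. We use Proposition 1, whose proof does not rely on any of the lemmas.

**Lemma 3.** *Assume that $q>0$. Let $\lambda$ be a continuous linear form on $C^\infty[1,\bar p]$, acting in the variable $p$. Suppose that*

$$\langle\lambda,(x-m_p)^{p-1}\rangle=C_0+C_1\log x\tag{3}$$

*on a nonempty open subinterval of $(m_{\bar p},\infty)$. Then $C_1=0$ and $\langle\lambda,g\rangle=C_0\,g(1)$ for all $g$.*

*Proof.* We may assume that $\lambda\ne0$. View $\lambda$ as a distribution on $\mathbb R$ supported in $[1,\bar p]$, and let $b$ be the largest point of its support. By analytic continuation in $z=\log x$,

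$$\langle\lambda,e^{(p-1)z}(1-m_pe^{-z})^{p-1}\rangle=C_0+C_1z\qquad\text{for }\operatorname{Re}z>\log m_{\bar p}.$$

For some $N\geq 1$, the form $\lambda$ is bounded by the $C^N$ norm on $[1,\min(\bar p,b+1/2)]$. Moreover, $(1-m_pe^{-z})^{p-1}-1$ and its derivatives in $p$ are $O(e^{-\operatorname{Re}z})$ as $\operatorname{Re}z\to\infty$. Therefore

$$|\langle\lambda,e^{(p-1)z}\rangle|\le C(1+|z|)^Ne^{b'\max(\operatorname{Re}z,0)},\qquad b'=\max(0,b-3/2),$$

when $\operatorname{Re}z$ is large. When $\operatorname{Re}z$ is bounded above, the same estimate follows directly from the $C^N$ bound. By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), this estimate forces $\operatorname{supp}\lambda\subset[1,1+b']$. Thus $b\le\max(1,b-1/2)$, so that $b=1$.

Consequently $\langle\lambda,g\rangle$ is a finite sum $\sum_jc_jg^{(j)}(1)$. The left-hand side of (3) is then $\sum_jc_j\log^j(x-m_1)$, plus a linear combination of terms $(x-m_1)^{-l}\log^i(x-m_1)$ with $l\ge1$. Continue (3) to the upper half-plane and let $x\to0$. The left-hand side stays bounded because $m_1>0$, so $C_1=0$. Letting $x\to+\infty$ then gives $c_j=0$ for $j\ge1$, and $c_0=C_0$. ∎

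Fix $q<c<m_1$ and $d>m_{\bar p}$. Let $\mathcal H$ be the Fréchet space of $C^\infty$ functions on $\mathbb R$ that are supported in $[c,d]$ and have integral zero. Define

$$Th(p)=\int\psi_p(x-m_p)h(x)\,dx=\int\psi_p(t)h(m_p+t)\,dt.\tag{4}$$

The second expression shows that $T$ maps $C_c^\infty(\mathbb R)$ continuously into $C^\infty[1,\bar p]$.

**Lemma 4.** *(i) The map $T:\mathcal H\to C^\infty[1,\bar p]$ is onto and open.*

*(ii) If $q>0$, there is $h\in\mathcal H$ with $Th=0$ and $\int h(x)\log x\,dx\ne0$.*

*Proof.* By translation, we may assume that $q>0$ in (i) as well.

*Step 1: the range has finite codimension.* Let $K=[m_1,m_{\bar p}]$, and extend $P|_K$ to a smooth function $\widetilde P:\mathbb R\to[1/2,\bar p+1/2]$. Take an odd integer $N>\bar p+1$. For $v\in C_c^\infty(\mathbb R)$ and $0<p<N$,

$$\int\psi_p(x-m)v^{(N)}(x)\,dx=\frac{\beta(p)}{2\pi}\int e^{im\xi}|\xi|^{N-p}\,\widehat v(\xi)\,d\xi,\qquad\beta(p)=2i^{N+1}\Gamma(p)\sin\frac{\pi p}2 .$$

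For $0<p<1$ this follows from $\int\psi_p(t)e^{it\xi}dt=2i\,\Gamma(p)\sin(\pi p/2)\operatorname{sign}(\xi)|\xi|^{-p}$. It extends to $0<p<N$ because both sides are analytic in $p$. Hence

$$Tv^{(N)}(p)=\beta(p)\,\mathcal Lv(m_p),\qquad\mathcal Lv(m)=\frac1{2\pi}\int e^{im\xi}|\xi|^{N-\widetilde P(m)}\,\widehat v(\xi)\,d\xi.\tag{5}$$

A smooth cutoff near $\xi=0$ changes $\mathcal L$ by an operator with a smooth kernel. For $|\xi|\ge2$ and $m$ in a compact set, the symbol $\sigma=|\xi|^{N-\widetilde P(m)}$ satisfies $|\xi|^{1/2}\le\sigma\le|\xi|^N$ and

$$|\partial_\xi^j\partial_m^l\sigma|\le C_{jl}\,\sigma\,|\xi|^{-j}(\log|\xi|)^l\le C'_{jl}\,\sigma\,|\xi|^{-j+l/2}.$$

These are Hörmander's hypoellipticity conditions of type $(\rho,\delta)=(1,1/2)$. Under these conditions there is a properly supported pseudodifferential operator $Q$ such that $\mathcal LQ-I$ has a smooth kernel (Shubin, 2001, Theorem 5.1).

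Choose $\zeta,\chi\in C_c^\infty(c,d)$ with $\zeta=1$ on $K$ and $\chi=1$ near the support of $\zeta$. The kernel of $\mathcal L$ is smooth off the diagonal, so

$$\zeta\,\mathcal L(\chi Qu)=\zeta u+Wu,$$

where $W$ has a smooth kernel and $Wu$ is supported in the support of $\zeta$. In particular, $W$ is compact on $L^2[c,d]$.

Let $g$ be smooth and supported in $[c,d]$. By the Fredholm alternative, the equation $u+Wu=g$ has a solution in $L^2[c,d]$ provided that $g$ satisfies finitely many linear conditions. This solution $u=g-Wu$ is smooth and supported in $[c,d]$. Then $v=\chi Qu$ satisfies $\mathcal Lv=g$ on $K$, and after taking real parts, $v^{(N)}\in\mathcal H$.

Every smooth function on $K$ extends to a smooth function supported in $[c,d]$, and $p\mapsto m_p$ is a diffeomorphism. Also, $\beta$ has finitely many zeros in $[1,\bar p]$, all of them simple. By (5), $T\mathcal H$ has finite codimension. It is therefore closed, by the open mapping theorem.

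*Step 2: the range is dense.* Let $\lambda$ be a continuous linear form that vanishes on $T\mathcal H$. Testing against those $h\in\mathcal H$ supported in $(m_{\bar p},d)$ shows that $\langle\lambda,(x-m_p)^{p-1}\rangle$ is constant on this interval. By Lemma 3, $\lambda$ is a multiple of evaluation at $p=1$. But $Th(1)=\int\operatorname{sign}(x-m_1)h(x)\,dx$ is nonzero for some $h\in\mathcal H$, so $\lambda=0$. The Hahn–Banach and open mapping theorems now give (i).

*Step 3: proof of (ii).* Suppose that $\int h(x)\log x\,dx$ vanishes on $\ker T$. Then it equals $\langle\lambda,Th\rangle$ for a linear form $\lambda$, which is continuous because $T$ is open. Testing as in Step 2 gives (3) with $C_1=1$, contradicting Lemma 3. ∎

### B Proofs of the main results

**Proof of Proposition 1.** Write $q=q(\alpha)$, $\Phi=\Phi_\mu$ and $\Delta(t)=\varphi(m+t)-\varphi(m-t)$. Locally in $m>q$, choose a smooth cutoff $\chi$, equal to 1 near 0 and with small support. Then

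$$\Phi(p,m)=\int_0^\infty t^p\chi(t)\frac{\Delta(t)}t\,dt+\int[1-\chi(|x-m|)]\psi_p(x-m)\,\mu(dx).$$

Differentiation under both integrals shows that $\Phi$ is $C^\infty$ on $(-1,s+1)\times(q,\infty)$.

Put $t_0=m-q$. The function $\Delta$ is negative on $(0,t_0)$ and positive on $(t_0,\infty)$, so

$$\partial_p\big[t_0^{-p}\Phi(p,m)\big]=\int_0^\infty(t/t_0)^p\log(t/t_0)\,\Delta(t)\,\frac{dt}t>0.$$

Since $\Delta(t)\sim2\varphi'(m)t$ at 0, we have $\Phi(p,m)\to-\infty$ as $p\downarrow-1$.

Next, $\partial_m\Phi$ equals $-(p-1)\int|x-m|^{p-2}\mu(dx)$ for $p>1$ and $-2\varphi(m)$ for $p=1$. It is negative in both cases, so $\Phi(\bar p,m)\ge0$ for $m\le m_{\bar p}(\alpha)$. The root $P(m)$ therefore exists and is unique, and $\partial_p\Phi>0$ there. The implicit function theorem gives (i) and (ii).

Finally, fix $p\in(-1,0)$ and let $m\downarrow q$. The part of (1) over $(0,t_0)$ is $O(t_0^{p+1})$. The remaining part is $\int_{t_0}^\infty t^{p-1}\varphi(m+t)\,dt$, which tends to $+\infty$. Hence $P(m)<p$ eventually, which proves (iii). ∎

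**Proof of Theorem 1.** Let $\mu$ and $\nu$ be the tail distributions of $X$ and $Y$, and write $q_\mu=q^X(\alpha)$ and $q_\nu=q^Y(\alpha)$. On its interval of analyticity, each distribution function is nonconstant and hence strictly increasing.

For both measures, $\Phi(p_0,\cdot)$ therefore changes sign strictly at $M_{p_0}$, and $\Phi$ is continuous in $p$. So both profiles are continuous at $p_0$, where they share a value $m_0$. Choose $c>m_0$ such that Lemma 2 applies to both measures.

By analyticity in $p$, the identity $\Psi_\mu=\Phi_\mu/\Gamma$ holds for $-1<p<\bar p$, with $\Phi_\mu$ given by (1). In particular $\Psi_\mu(0,\cdot)=0$, so $\Phi_\mu=\Gamma\Psi_\mu$ is jointly analytic on $(-1,\bar p)\times(q_\mu,c)$. Since the root $P(m)$ is simple, $P$ is analytic on $(q_\mu,m_0+\eta)$ for some $\eta>0$. It is nonconstant by Proposition 1(ii).

Put $q_*=\max(q_\mu,q_\nu)<m_0$. The analytic function $m\mapsto\Psi_\nu(P(m),m)$ vanishes at the distinct points $m^X_{p_n}(\alpha)$, which converge to $m_0$. Consequently

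$$\Psi_\mu(P(m),m)=\Psi_\nu(P(m),m)=0\qquad\text{for }q_*<m\le m_0.\tag{6}$$

Let $p_*$ be the limit of $P(m)$ as $m\downarrow q_*$, which exists by Proposition 1. Relabel the two measures as $\mu_1$ and $\mu_2$, with left endpoints $q_1=q_*\ge q_2$, and put $t=m-q_*$. Near $(p_*,0)$ we can write $\Psi_{\mu_i}=a_i-t^pb_i$ with holomorphic $a_i$ and $b_i$, namely

$$(a_i,b_i)=(A_{\mu_i},B_{\mu_i})\ \text{ if }q_i=q_*,\qquad(a_2,b_2)=(\Psi_{\mu_2},0)\ \text{ if }q_2<q_*.$$

The analytic function $m\mapsto B_{\mu_1}(P(m),m)$ is positive at $m_0$. We can thus choose a sequence decreasing to $q_*$ along which neither this function nor $P-p_*$ vanishes. By (6) and Lemma 1, $a_1b_2\equiv a_2b_1$.

If $q_2<q_*$, this forces $\Psi_{\mu_2}\equiv0$. That is false, because $\Psi_{\mu_2}(1,m)=1-2\mu_2([q_2,m])$. Hence $q_\mu=q_\nu=q_*$, and

$$A_\mu B_\nu=A_\nu B_\mu\qquad\text{on }(-\infty,\bar p)\times(q_*,c).\tag{7}$$

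At $p=1$, (7) reads

$$\mu((m,\infty))\,\nu([q_*,m])=\nu((m,\infty))\,\mu([q_*,m]).$$

So $\mu$ and $\nu$ agree on $[q_*,c)$, and $B_\mu=B_\nu$. This common function is positive for $p>0$, so (7) yields $A_\mu(p,m_0)=A_\nu(p,m_0)$ for $1<p<\bar p$. By Mellin uniqueness, $\mu$ and $\nu$ also agree on $(m_0,\infty)$. ∎

**Proof of Theorem 2.** We use the notation of Lemma 4, with the given $c$ and any $d>m_{\bar p}$. Let $g$ be the density of $G$ on its half-line, and let $s>\bar p-1$ satisfy $\mathcal M$ for both $F$ and $G$.

Choose smooth functions $\eta,\chi:\mathbb R\to[0,1]$ such that $\eta=0$ on $(-\infty,c]$, $\eta=1$ on $[d,\infty)$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For large $R>d$, put

$$e_R(x)=\eta(x)\int_x^\infty\chi(y-R)\,[f'(y)-g'(y)]\,dy.$$

Then $f+e_R=g$ on $[R+1,\infty)$. On $[d,\infty)$, the derivative of $f+e_R$ is a convex combination of $f'$ and $g'$, so it is nonpositive.

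We also have $|e_R(x)|\le(f+g)(\max(x,R))$. By monotonicity,

$$R^{s+1}(f+g)(R)\le C\int_{R/2}^Rx^s(f+g)(x)\,dx\to0.$$

Thus $\int(1+|x|)^s|e_R(x)|\,dx\to0$. On $(-\infty,R]$, the function $e_R$ is $\eta$ times a constant tending to 0. So $e_R\to0$ locally uniformly, together with all its derivatives.

Fix a smooth function $h_0$ supported in $[c,d]$ with integral 1. Then $\widetilde e_R=e_R-h_0\int e_R$ has integral zero and the same two convergence properties.

Define $T\widetilde e_R$ by (4). We claim that it tends to 0 in $C^\infty[1,\bar p]$. Split $\widetilde e_R$ using a compactly supported smooth cutoff equal to 1 on $[c,d]$. The first piece tends to 0 in $C_c^\infty(\mathbb R)$. The second is supported in $[d,\infty)$, where each derivative of $(x-m_p)^{p-1}$ in $p$ is $O((1+|x|)^s)$, uniformly in $p$. This proves the claim.

By Lemma 4(i), there are $h_R\in\mathcal H$ with $Th_R=-T\widetilde e_R$ and $h_R\to0$ in $\mathcal H$. Set

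$$f_R=f+\widetilde e_R+h_R\qquad\text{on }[q,\infty).$$

On $[q,d]$, $f'$ is negative and bounded away from 0, so $f_R'<0$ there for large $R$. On $[d,\infty)$ we have $f_R=f+e_R$. Thus $f_R$ is nonincreasing and eventually equal to $g$, and so it is nonnegative. Its integral is $1-\alpha$.

Let $F_R$ agree with $F$ up to $q$ and have density $f_R$ afterwards. Properties (i) and (ii) follow, and the quantile at level $\alpha$ is unchanged. By construction,

$$\int_q^\infty\psi_p(x-m_p)f_R(x)\,dx=0\qquad\text{for all }p\in[1,\bar p].$$

Since $f_R>0$ near $m_1$, the median of the new tail distribution is unique, and (iii) follows. ∎

**Proof of Theorem 3.** The common value of $M_p$ is continuous in $p$. If it is constant on the given interval, Mellin uniqueness shows that both measures are symmetric about this constant. Suppose from now on that it is not constant, so that $\mu$ is not symmetric. We assume that $\mu\ne\nu$ and derive a contradiction.

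The union of the two supports is closed and countable. On some subinterval of exponents, $M_p$ therefore lies in one component $\mathcal G$ of its complement. Both measures have mass on each side of $\mathcal G$, so $\mathcal G$ is bounded.

Write $w_x=\mu(\{x\})$ and

$$H_\mu(r,m)=\sum_xw_x\operatorname{sign}(x-m)|x-m|^r,\qquad\partial_mH_\mu=-r\sum_xw_x|x-m|^{r-1}.$$

Define $H_\nu$ in the same way. Both functions are analytic on $(-\infty,s)\times\mathcal G$. They have a common zero $m(r)=M_{r+1}$ for $r$ near some $r_1>0$, and $m(\cdot)$ is analytic by the implicit function theorem.

*Step 1: the common zero continues analytically, inside $\mathcal G$, to all $r\le r_1$.* This step uses only that the two discrete measures are distinct and have a common zero in $\mathcal G$ on an interval of positive exponents below their moment order.

Let $(r_*,r_1]$ be the maximal interval of continuation, and suppose that $r_*$ is finite. Choose $r_n\downarrow r_*$ such that $m(r_n)$ converges to a point $m_*$ in the closure of $\mathcal G$.

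Suppose first that $m_*\in\mathcal G$. If $r_*\ne0$, the implicit function theorem continues the zero of $H_\mu$ past $r_*$. If $r_*=0$, the constant function $H_\mu(0,\cdot)$ vanishes on $\mathcal G$. Then $H_\mu/r$ is analytic with a negative derivative in $m$, and the same conclusion holds. In both cases $H_\nu$ vanishes along the continuation, by the identity theorem. This contradicts maximality.

So $m_*$ is an endpoint of $\mathcal G$, and hence an atom of $\mu$ or $\nu$. With $t=|m-m_*|$, we can write

$$H_\mu=a_\mu(r,t)-t^rb_\mu,\qquad H_\nu=a_\nu(r,t)-t^rb_\nu.$$

Here $a_\mu$ and $a_\nu$ are holomorphic near $(r_*,0)$, and $(b_\mu,b_\nu)=\pm(\mu(\{m_*\}),\nu(\{m_*\}))\ne(0,0)$. By Lemma 1 and the identity theorem, $b_\nu H_\mu-b_\mu H_\nu$ vanishes on $(-\infty,s)\times\mathcal G$.

Put $\sigma=b_\nu\mu-b_\mu\nu$. This identity and its derivative in $m$ show that, for $m\in\mathcal G$ and all $r<-1$,

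$$\int\operatorname{sign}(x-m)|x-m|^r\,\sigma(dx)=\int|x-m|^r\,\sigma(dx)=0.$$

Mellin uniqueness on each side of $m$ gives $\sigma=0$. Comparing total masses gives $b_\mu=b_\nu$, and hence $\mu=\nu$. This contradiction completes Step 1. Evaluating at $r=0$, we obtain in particular that

$$\mu\text{ has mass }1/2\text{ on each side of }\mathcal G.\tag{8}$$

*Step 2: behaviour as $r\to-\infty$.* Translate so that the gap in the support of $\mu$ containing $\mathcal G$ is $(-b,b)$. For $x>b$ and $|m|<b$,

$$\frac{x-m}{b-m}\ge1+\frac{x-b}{2b},$$

and a similar bound holds on the left. By dominated convergence, the equation $H_\mu(-z,m(-z))=0$ therefore gives

$$\left(\frac{b+m(-z)}{b-m(-z)}\right)^z\to\frac{w_{-b}}{w_b}\qquad\text{as }z\to+\infty.$$

Hence $m(-z)\to0$ and $z\,m(-z)\to u_0:=(b/2)\log(w_{-b}/w_b)$. The same argument applies to $\nu$. Its gap is thus also centred at 0, and the corresponding formula for $\nu$ gives the same $u_0$.

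*Step 3: separating powers from exponentials.* We now treat $1/z$ and the exponentials $|x|^{-z}$ as independent variables, and then apply a Phragmén–Lindelöf argument. This device is familiar from the theory of Dulac series (Ilyashenko, 1991).

Put $E_x(\varepsilon,u)=(1-\varepsilon u/x)^{-1/\varepsilon}$, with $E_x(0,u)=e^{u/x}$, and

$$\Theta_\mu(\varepsilon,z,u)=\sum_x\operatorname{sign}(x)\,w_x\,(|x|/b)^{-z}E_x(\varepsilon,u).$$

For small complex $\varepsilon$ and bounded complex $u$, the functions $E_x$ are holomorphic and bounded uniformly in $|x|\ge b$. For real arguments with $\varepsilon\neq0$,

$$\Theta_\mu(\varepsilon,z,u)=b^z\sum_x\operatorname{sign}(x)\,w_x\,|x|^{1/\varepsilon-z}\,|x-\varepsilon u|^{-1/\varepsilon}.\tag{9}$$

As $\operatorname{Re}z\to\infty$, $\Theta_\mu$ converges uniformly to $\Theta^0_\mu=w_bE_b-w_{-b}E_{-b}$. At $\varepsilon=0$, this limit has a simple zero at $u_0$.

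By Rouché's theorem, there are $\varepsilon_0,z_0>0$ and a disc $D$ centred at $u_0$ with the following properties for $|\varepsilon|<\varepsilon_0$ and $\operatorname{Re}z>z_0$. The function $\Theta_\mu^0$ is bounded away from zero on $\partial D$, and each of $\Theta_\mu^0$ and $\Theta_\mu$ has exactly one zero in $D$.

Denote the zero of $\Theta_\mu$ by $u_\mu(\varepsilon,z)$. It is holomorphic, and it is real for real arguments. Define $u_\nu$ likewise, with common $D$, $\varepsilon_0$ and $z_0$. By (9) and Step 2,

$$u_\mu(1/z,z)=z\,m(-z)=u_\nu(1/z,z)\qquad\text{for large real }z.\tag{10}$$

We claim that $u_\mu\equiv u_\nu$. Fix $\Lambda>1$, and let $x_1,\dots,x_N$ be the atoms of $\mu$ with $b<|x_i|<b\Lambda$. For $(y,\rho)$ in a small polydisc about $0\in\mathbb C^{N+1}$, the function

$$u\mapsto\Theta_\mu^0(\varepsilon,u)+\sum_{i=1}^N\operatorname{sign}(x_i)\,w_{x_i}\,y_i\,E_{x_i}(\varepsilon,u)+\rho$$

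has a unique zero $U(\varepsilon,y,\rho)$ in $D$, which is bounded and holomorphic.

For large $\operatorname{Re}z$ we have $u_\mu=U(\varepsilon,y,\rho)$, where $y_i=(|x_i|/b)^{-z}$ and $\rho$ is the sum of the terms of $\Theta_\mu$ with $|x|\ge b\Lambda$, evaluated at $u_\mu$. This sum is $O(\Lambda^{-\operatorname{Re}z})$. Expand $U$ in $(y,\rho)$ to a high enough order, and do the same for $\nu$. Cauchy's estimates give, uniformly in $|\varepsilon|<\varepsilon_0$,

$$u_\mu(\varepsilon,z)-u_\nu(\varepsilon,z)=\sum_{1\le\lambda<\Lambda}d_\lambda(\varepsilon)\lambda^{-z}+O(\Lambda^{-\operatorname{Re}z})\qquad\text{as }\operatorname{Re}z\to\infty.$$

The sum is finite and its coefficients are holomorphic.

Suppose that some $d_\lambda$ is not identically zero, and take the smallest such $\lambda$. Along $\varepsilon=1/z$ with $z$ real, its term is of exact order $z^{-j}\lambda^{-z}$ for some integer $j$. It dominates all the other terms, which contradicts (10).

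Hence $u_\mu-u_\nu=O(\Lambda^{-\operatorname{Re}z})$ for every $\Lambda$. Fix $\varepsilon$. If this bounded holomorphic function of $z$ were not identically zero, the logarithm of its supremum on the line $\operatorname{Re}z=x$ would be finite and convex in $x$, by the three-lines theorem. It could not then decrease faster than every linear function. This proves the claim.

*Step 4: tilting.* Choose $r_2>1/\varepsilon_0$ so large that $-u/r\in\mathcal G$ for all real $u\in D$ and all $r>r_2$. Since $\mu$ is not symmetric, Mellin uniqueness provides $t>z_0+r_2+1$ with

$$\sum_x\operatorname{sign}(x)\,w_x|x|^{-t}\ne0.\tag{11}$$

Let $\mu_t$ and $\nu_t$ be the probability measures proportional to $|x|^{-t}\mu(dx)$ and $|x|^{-t}\nu(dx)$. They are discrete and distinct, and they have finite moments of order $t$.

For $r\in(r_2,r_2+1)$, take $\varepsilon=-1/r$ and $z=t-r$ in (9). By Step 3, the point $-u_\mu(-1/r,t-r)/r\in\mathcal G$ is a common zero of $H_{\mu_t}(r,\cdot)$ and $H_{\nu_t}(r,\cdot)$. Step 1 therefore applies to $\mu_t$ and $\nu_t$. Its conclusion (8), for $\mu_t$, contradicts (11). ∎

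**Proof of Corollary 1.** The real field with the exponential function is o-minimal (Wilkie, 1996). We use the following properties of its definable sets (van den Dries, 1998, Chapters 3 and 4):

- A definable subset of $\mathbb R$ that contains no interval is finite, and the finite fibres of a definable family have bounded cardinality.
- A definable family of finite sets indexed by a subset of $\mathbb R^l$ has total dimension at most $l$, and projections do not increase dimension.
- Definable sets are Borel, and those of dimension less than $J$ in $\mathbb R^J$ are Lebesgue-null.

For an asymmetric $k$-sample $x$ and a $k$-sample $y\ne x$, let

$$Z(x,y)=\{p>1:M_p(x)=M_p(y)\}.$$

This family is definable, and by Theorem 3 none of its members contains an interval. Their cardinalities are therefore bounded, which proves (i).

The set of $(x,y,p_1,\dots,p_J)$ with every $p_j\in Z(x,y)$ has dimension at most $2k$. For $J=2k+1$, its projection onto the exponents is null, which proves (ii).

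For a fixed asymmetric $x$, the corresponding set has dimension at most $k$. Its projection is thus null for $J=k+1$. Symmetry of the top $k\ge3$ observations would require

$$X_{n-k+1,n}+X_{n,n}=X_{n-k+2,n}+X_{n-1,n},$$

which has probability zero when $F$ is continuous. Fubini's theorem gives (iii). ∎

**Proof of Theorem 4.** Let $Z$ have the Pareto law $\mu$, with density $\varphi(x)=\gamma^{-1}x^{-1/\gamma-1}$ on $[1,\infty)$, and write $M_p=1/\kappa(p,\gamma)$. The ratios $X_{n-i+1,n}/X_{n-k,n}$, $1\le i\le k$, are distributed as the ordered values of $k$ independent copies $Z_1,\dots,Z_k$ of $Z$. By scale equivariance, we may replace the ratios $\widehat m_p/X_{n-k,n}$, jointly in $p$, by the $L^p$-medians $\widehat M_p$ of this sample.

A convex M-estimator is asymptotically linear under two conditions (Niemiro, 1992). Its subgradient must be square-integrable near the population minimiser, and the population criterion must have a positive second derivative there. The first holds because $2\gamma(p-1)<1$. The second holds because $D_p:=-\partial_m\Phi_\mu(p,M_p)>0$. Thus

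$$\widehat M_p-M_p=\frac1k\sum_{i=1}^k\ell_p(Z_i)+o_{\mathbb P}(k^{-1/2}),\qquad\ell_p(x)=\frac{\psi_p(x-M_p)}{D_p}.$$

The delta method gives the Gaussian limit, with $v=\mathbb E[\ell(Z)^2]$ and $\ell=\sum_j(\partial_j\theta)\,\ell_{p_j}$.

The score for $\gamma$ is $S(x)=(\log x-\gamma)/\gamma^2$, and $\mathbb E[S(Z)^2]=\gamma^{-2}$. Differentiating $\Phi_\mu(p,M_p)=0$ with respect to $\gamma$ gives $\partial_\gamma M_p=\mathbb E[\ell_p(Z)S(Z)]$. Differentiating (2) then gives $\mathbb E[\ell(Z)S(Z)]=1$.

The law $\mu$ is the tail distribution of $X/q(\alpha)$, which satisfies $\mathcal D(\alpha)$ and, with $\bar p=1+1/(2\gamma)$, also $\mathcal M$. Take $h$ from Lemma 4(ii), chosen to depend on $\gamma$ only. The function $w=h/\varphi$ is bounded and compactly supported, and

$$\mathbb E[\ell(Z)w(Z)]=0,\qquad\mathbb E[S(Z)w(Z)]=\gamma^{-2}\int h(x)\log x\,dx\ne0.$$

Let $\varrho$ be the correlation between the centred variables $S(Z)$ and $w(Z)$. It is nonzero, and $\varrho^2<1$ because $S$ is unbounded. Let $S^\perp$ be $S$ minus its orthogonal projection on $w$ in $L^2(\mu)$. By the Cauchy–Schwarz inequality,

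$$1=\big(\mathbb E[\ell(Z)S^\perp(Z)]\big)^2\le v\,\gamma^{-2}(1-\varrho^2).$$

The theorem follows with $\delta(\gamma)=\varrho^2/(1-\varrho^2)$. ∎
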